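\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\lup}{\overline{\lambda}}
\newcommand{\llow}{\underline{\lambda}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Cone Rayleigh Levels in Random Frames:\\
Concentration at the Conformal Center}
\author{Claude}
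\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what the cone Rayleigh levels of a signed matrix
$B\in\R^{N\times N}$ measure when the cone is in random position.
For every self-dual cone, we prove that both levels concentrate at
the value of $\lambda$ that minimizes
$\sigma^{-N}\det\bigl((B-\lambda I)^T(B-\lambda I)+\sigma^2I\bigr)$
jointly with $\sigma>0$.
The failure probability is exponentially small in $N$, at a rate
controlled by the curvature at this minimum.
No symmetry, normality, or norm bound is assumed.
For symmetric matrices, the limit is the Cauchy maximum likelihood
location of the spectrum, that is, the real part of its conformal
barycenter. The only exceptional limiting spectra consist of two
equal atoms.
In particular, the levels of a Gaussian sample covariance matrix with
aspect ratio $y$ converge to $\max\{1-y/2,0\}$.
The enclosure persists under perturbations of dimension-independent
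spectral norm and yields reusable positive trial profiles.
\end{abstract}

% ================================================================
\section{Introduction}
% ================================================================

Cone Rayleigh levels extend the Perron root to matrices with entries
of both signs. For such matrices they depend on the position of the
cone and need not be eigenvalues.
We ask what they measure when this position is typical.
The main result identifies their value in a random orthonormal frame
and shows that it is the same for all self-dual cones.

Let $\overline C\subset\R^N$, $N\ge2$, be a closed convex self-dual
cone, with interior $C^\circ$, and put $C=\overline C\setminus\{0\}$.
The levels of $B\in\R^{N\times N}$, as defined by Il'yasov and Valeev
\cite{IV24,IV26}, are
\begin{equation}\label{eq:levels}
\llow_C(B)=\inf_{v\in C}\sup_{u\in C^\circ}
\frac{\ip{Bu}{v}}{\ip uv},
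\qquad
\lup_C(B)=\sup_{u\in C}\inf_{v\in C^\circ}
\frac{\ip{Bu}{v}}{\ip uv}.
\end{equation}
In the experiments of \cite{IV26}, a Gaussian perturbation of a
nonnegative matrix detaches the levels from the continued Perron
eigenvalue. The levels can still be enclosed by trial profiles, but
no spectral meaning is assigned to them in this regime.

We take $Q$ from the Haar measure on $O(N)$ and write $B^Q=Q^TBQ$.
The levels of $B^Q$ on $C$ are those of $B$ on the rotated cone $QC$.
They turn out to be governed by the potential
\begin{equation}\label{eq:potential}
\Phi_B(\lambda,\sigma)
=\frac1N\log\det\bigl((B-\lambda I)^T(B-\lambda I)+\sigma^2I\bigr)
-\log\sigma,
\qquad \lambda\in\R,\ \sigma>0.
\end{equation}
If all real eigenvalues have geometric multiplicity less than $N/2$,
then $\Phi_B$ has a unique minimum point $(m,s)$, which we call the
\emph{conformal center} of $B$.
Let $\kappa>0$ be the least eigenvalue of $s^2\nabla^2\Phi_B(m,s)$.
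We prove that, for $0<\varepsilon\le1$,
\[
\mathbb P\bigl\{m-\varepsilon s<\llow_C(B^Q)\le\lup_C(B^Q)
<m+\varepsilon s\bigr\}
\ge1-K\exp\bigl(-c(\kappa\varepsilon)^{12}N\bigr),
\]
with absolute constants $c,K>0$.
For symmetric $B$ with eigenvalues $x_1,\dots,x_N$, the center solves
\begin{equation}\label{eq:cauchy}
\sum_{k}\frac{x_k-m}{(x_k-m)^2+s^2}=0,
\qquad
\sum_{k}\frac{s^2}{(x_k-m)^2+s^2}=\frac N2.
\end{equation}
These are the likelihood equations for fitting a Cauchy distribution
to the spectrum \cite{Copas}. Equivalently, $m+is$ is the conformal
barycenter of the spectrum in the sense of Douady and Earle \cite{DE}.
Thus the minimax formula that selects the largest eigenvalue of a
positive matrix selects a robust average of the eigenvalues in a
typical frame.

Earlier spectral identifications of the levels rest on interior
extremizers \cite{IV24,IV26}. Il'yasov \cite{I26} characterized the
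matrices whose right extremizers in the orthant are all interior,
and showed that the level can then be a middle eigenvalue.
On the probabilistic side, the sign of the levels in the orthant
corresponds to the sign of the value of a matrix game.
For independent symmetric entries, the law of this sign was found by
Cover \cite{Cover}; see also Wendel \cite{Wendel}.
Cosson and Massouli\'e \cite{CM} estimated the values of Gaussian and
Haar orthogonal games, and Zhou \cite{Zhou} obtained a Gaussian limit
law for independent symmetric entries.
These models are invariant under separate sign changes of rows and
columns, which $B^Q-\lambda I$ is not.
Conic integral geometry \cite{ALMT} decides whether a uniformly
rotated subspace meets a cone by comparing dimensions.
In our problem the subspace is the graph of $B-\lambda I$ and the
cone is $\overline C\times\overline C$. The dimension count is exactly
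critical for every $B$ and $\lambda$, and only the rotations
$Q\oplus Q$ occur. We know of no earlier determination of the
resulting threshold, even for symmetric $B$ with three eigenvalues.

The paper makes three contributions.
\begin{enumerate}
\item \textbf{A trace criterion for the sign of the levels.}
After a scalar normalization of $A$, the sign of
$\tr\bigl(A(I+A^TA)^{-1}\bigr)$ determines the sign of both levels of
$A^Q$ with high probability, unless this trace is small compared
with $N$ (Theorem~\ref{thm:sign}).

\item \textbf{Concentration and profile reuse.}
Both levels concentrate at $m$, uniformly over a ball of
perturbations (Theorem~\ref{thm:main}).
In the orthant, one pair of positive profiles certifies the enclosure
over an entrywise class (Corollary~\ref{cor:profiles}).
For symmetric matrices, weak convergence of the spectrum implies
convergence of the levels, apart from one family of limits for which
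this fails (Theorem~\ref{thm:limit}).

\item \textbf{Exact values.}
For symmetric matrices on a Lorentz cone, the Cauchy formula is an
identity in every dimension (Proposition~\ref{prop:lorentz}).
We also evaluate the limit for covariance matrices and for a
nilpotent matrix.
\end{enumerate}

The proof uses a Peaceman--Rachford iteration \cite{LM} from which a
trace term has been removed. This removal is the principle of
orthogonal and vector approximate message passing \cite{MP17,RSF}.
We also borrow regularization by added noise from \cite{BMN}, the
sequential generation of a Haar matrix from \cite{RSF,Lu}, and the
separate treatment of compressible vectors from \cite{RV}.
The estimates needed for arbitrary self-dual cones are proved here.

Section~\ref{sec:center} introduces the conformal center, and
Section~\ref{sec:sign} proves the sign criterion.
Section~\ref{sec:conc} derives the concentration and limit theorems,
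and Section~\ref{sec:examples} contains the examples.

% ================================================================
\section{Cone levels and the conformal center}\label{sec:center}
% ================================================================

Throughout, $\tau=N^{-1}\tr$, and $\|\cdot\|$ is the Euclidean or
spectral norm. The letters $c,K$ denote positive absolute constants
that may change between occurrences.

\subsection{Cone levels and balanced matrices}

By \cite[Theorem~2.1]{IV26}, the levels are finite, the outer extrema
in \eqref{eq:levels} are attained, and $\llow_C(B)\le\lup_C(B)$.
Attainment and self-duality give
\begin{equation}\label{eq:dual}
\llow_C(B)\le\lambda
\quad\Longleftrightarrow\quad
\lambda v-B^Tv\in\overline C\ \text{ for some }v\in C,
\end{equation}
and the definitions give
\begin{equation}\label{eq:flip}
\lup_C(B)=-\llow_C(-B^T).
\end{equation}

\begin{remark}[The weight of the pencil]
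In \cite{IV26} the denominator is $\ip{Gu}{v}$, and admissibility
of $G$ implies $\ip{Gu}{v}\ge0$ on $\overline C\times\overline C$.
The cone contains two orthogonal unit vectors. A weight admissible
for all rotated cones therefore satisfies $\ip{Gu}{\pm v}\ge0$
whenever $u\perp v$, so it is scalar. This is why we take $G=I$.
\end{remark}

We call $A\in\R^{N\times N}$ \emph{balanced} if
$\tau\bigl((I+A^TA)^{-1}\bigr)=1/2$, and we define its \emph{tilt} by
\[
\mu(A)=2\tau\bigl(A(I+A^TA)^{-1}\bigr)\in[-1,1].
\]
If $A$ is balanced, so is $-A^T$. The identity
$(I+AA^T)^{-1}A=A(I+A^TA)^{-1}$ gives $\mu(-A^T)=-\mu(A)$.
With $A=(B-\lambda I)/\sigma$, differentiation of
\eqref{eq:potential} yields
\begin{equation}\label{eq:gradient}
\sigma\,\partial_\sigma\Phi_B=2\tau\bigl((I+A^TA)^{-1}\bigr)-1,
\qquad
\sigma\,\partial_\lambda\Phi_B=-\mu(A).
\end{equation}

\subsection{The conformal center}

Equip the half-plane $\sigma>0$ with the hyperbolic metric
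$(d\lambda^2+d\sigma^2)/\sigma^2$.
The potential is a restriction of the Grassmannian negative
log-likelihood, whose geodesic convexity is known \cite{AMR}.
We need a quantitative form of this fact.

\begin{proposition}[The center and the tilt]\label{prop:center}
Suppose that every real eigenvalue of $B$ has geometric multiplicity
less than $N/2$.
Then $\Phi_B$ has a unique critical point $(m,s)$, which is its global
minimum, and the least eigenvalue $\kappa$ of
$s^2\nabla^2\Phi_B(m,s)$ lies in $(0,1]$.
For $\varepsilon>0$ and $\lambda_\pm=m\pm\varepsilon s$, there are
$\sigma_\pm>0$ such that $A_\pm=(B-\lambda_\pm I)/\sigma_\pm$ are
balanced and
\begin{equation}\label{eq:tilt}
\mp\mu(A_\pm)\,\min\{1,\sigma_\pm/s\}
\ge\tfrac13\kappa\min\{\varepsilon,1\}.
\end{equation}
\end{proposition}

\begin{proof}
Identify the half-plane with the positive definite $2\times2$
matrices of determinant one by
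\[
p=\frac1\sigma
\begin{pmatrix}\lambda^2+\sigma^2&-\lambda\\-\lambda&1\end{pmatrix}.
\]
Then $\Phi_B=N^{-1}\log\det\bigl(V^T(p\otimes I)V\bigr)$ with
$V=\binom IB$.
The unit-speed geodesics are
$p_t=e^t\alpha\alpha^T+e^{-t}\beta\beta^T$, where
$\alpha,\beta\in\R^2$ and $\det(\alpha,\beta)=1$.
Writing $B_\alpha=\alpha_1I+\alpha_2B$, we have
$V^T(p_t\otimes I)V=e^tB_\alpha^TB_\alpha+e^{-t}B_\beta^TB_\beta$.
Simultaneous diagonalization by congruence shows that the restriction
of $\Phi_B$ to the geodesic is
\begin{equation}\label{eq:geodesic}
\phi(t)=\phi(0)+\frac1N\sum_{k=1}^N\log(\cosh t+\zeta_k\sinh t),
\qquad \zeta_k\in[-1,1].
\end{equation}
The values $\zeta_k=-1$ and $\zeta_k=1$ occur $\dim\ker B_\alpha$ and
$\dim\ker B_\beta$ times, hence fewer than $N/2$ times each.
Consequently
\[
\phi''(0)=\frac1N\sum_k(1-\zeta_k^2)\in(0,1],
\qquad \phi'(+\infty)>0.
\]
Thus $\Phi_B$ is strictly geodesically convex. Its sublevel sets are
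closed, convex, and contain no ray, so they are compact.
At the minimum, the hyperbolic Hessian in an orthonormal frame is
$s^2\nabla^2\Phi_B$. This proves the first assertion.

Let $\sigma_\pm$ minimize $\Phi_B(\lambda_\pm,\cdot)$.
Then $A_\pm$ is balanced by \eqref{eq:gradient}.
Follow the geodesic from $(m,s)$ to $(\lambda_\pm,\sigma_\pm)$.
Its length $t$ is at least the distance to the line
$\lambda=\lambda_\pm$, so $\sinh t\ge\varepsilon$.
Since $\phi'(0)=0$,
\[
\phi'(t)=\frac1N\sum_k
\frac{(1-\zeta_k^2)\tanh t}{1+\zeta_k\tanh t}
\ge\frac{\kappa}{1+\coth t}
\ge\frac{\kappa\varepsilon}{\varepsilon+\sqrt{1+\varepsilon^2}}
\ge\tfrac13\kappa\min\{\varepsilon,1\}.
\]
The geodesic is a semicircle of Euclidean radius
$r\ge\max\{s,\sigma_\pm\}$, along which $\dot\lambda=\pm\sigma^2/r$.
By \eqref{eq:gradient}, $\phi'(t)=\mp\mu(A_\pm)\sigma_\pm/r$, and
\eqref{eq:tilt} follows.
\end{proof}

% ================================================================
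\section{Random frames and the sign of the levels}\label{sec:sign}
% ================================================================

In this section $A$ is balanced and $\mu=\mu(A)>0$.
By \eqref{eq:dual}, $\llow_C(A^Q)\le0$ exactly when a nonzero pair in
$\overline C\times\overline C$ is orthogonal to the graph of $A^Q$.
We first exclude pairs that have small overlap with a central vector
of the cone, and then exclude all others by an iteration.

\subsection{Two reflections}

Let $x_+$ be the metric projection of $x$ onto $\overline C$.
Moreau's decomposition and self-duality give $x=x_+-(-x)_+$, with
orthogonal terms. Put
\[
|x|=x_++(-x)_+=2x_+-x.
\]
This map is even, preserves the norm, and satisfies
$|x|,\,|x|+x\in\overline C$.
It is $1$-Lipschitz because metric projections are firmly
nonexpansive. On pairs $X=(x_1,x_2)\in\R^N\times\R^N$, both $|\cdot|$
and $Q$ act componentwise.

The orthogonal projection onto the graph $\{(x,Ax)\}$ is
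\[
\Pi=\begin{pmatrix}I\\A\end{pmatrix}(I+A^TA)^{-1}
\begin{pmatrix}I&A^T\end{pmatrix}.
\]
Let $R=2\Pi-I$ be the corresponding reflection, let
$S(x_1,x_2)=(x_2,x_1)$, and set
\[
M=R-\mu S.
\]
The diagonal blocks of $R$ are traceless, and its off-diagonal blocks
have normalized trace $\mu$.
Since $M^2=(1+\mu^2)I-\mu(RS+SR)$, the symmetric matrix $M$ satisfies
\begin{equation}\label{eq:M}
\|M\|\le2,\qquad \tau(M_{ij})=0,\qquad
\tau\bigl((M^2)_{ij}\bigr)=(1-\mu^2)\delta_{ij},
\qquad i,j\in\{1,2\}.
\end{equation}

\subsection{Pairs with small central overlap}

A \emph{normalized Gaussian vector} is a vector $g\sim N(0,I_N/N)$.
Define
\[
e=\Ex|g|\in\overline C,
\qquad
\mathcal D_\theta
=\{y\in\overline C:\ \|y\|\le1,\ \ip ye\le\theta\}.
\]
Note that $\|e\|\le1$. In the orthant, $\mathcal D_\theta$ consists of
vectors of small $\ell^1$ norm. It is a small set in every self-dual
cone.

\begin{lemma}[Uniform width bound]\label{lem:width}
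For $0<\theta<1$,
$\Ex\max_{y\in\mathcal D_\theta}\ip yg\le2\sqrt\theta$.
\end{lemma}

\begin{proof}
Let $w$ be the expectation and $y(g)$ a measurable maximizer.
Put $\rho=\sqrt\theta$ and $g'=-\rho g+\sqrt{1-\rho^2}\,\tilde g$,
where $\tilde g$ is an independent copy of $g$.
The function $f(g)=|g|-e$ is even and centered, and
$\Ex\|f(g)\|^2\le1$. Its Hermite expansion therefore starts in degree
two. Passing from $f(g)$ to $\Ex[f(g')\mid g]$ multiplies the term of
degree $k$ by $(-\rho)^k$, so the result has $L^2$ norm at most
$\rho^2$. Since $y(g)$ and $g'+|g'|$ lie in $\overline C$,
\[
0\le\Ex\ip{y(g)}{g'+e+f(g')}\le-\rho w+\theta+\rho^2.
\qedhere
\]
\end{proof}

We use two standard facts \cite[Sections~5.2 and~8.6]{Vershynin}, in
which $\|\cdot\|_{\psi_2}$ is the subgaussian norm.
First, a function on $SO(N)$ that is $L$-Lipschitz in the Frobenius
norm satisfies $\|f-\Ex f\|_{\psi_2}\le KL/\sqrt N$.
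Second, suppose that a centered process on a subset $\mathcal T\ni0$
of the unit ball satisfies $\Xi_0=0$ and
$\|\Xi_Y-\Xi_{Y'}\|_{\psi_2}\le L\|Y-Y'\|$.
Then Talagrand's comparison inequality gives
$\sup_{\mathcal T}|\Xi_Y|\le KL\,(w(\mathcal T)+x)$ with probability
at least $1-2e^{-x^2}$, where $w(\mathcal T)$ is the Gaussian width
for identity covariance.

\begin{proposition}[Exclusion of small overlaps]\label{prop:small}
There is an absolute constant $\theta\in(0,1)$ such that, with
probability at least $1-Ke^{-cN}$, every unit vector
$Y\in\mathcal D_\theta\times\mathcal D_\theta$ satisfies
$\|\Pi QY\|\ge1/2$.
\end{proposition}

\begin{proof}
We may assume $N\ge5$.
Let $\mathcal T$ be the intersection of
$\mathcal D_\theta\times\mathcal D_\theta$ with the unit ball, and put
$\Xi_Y=\ip{MQY}{QY}$. This process is centered by \eqref{eq:M}.
The increment
\[
\Xi_Y-\Xi_{Y'}=\ip{MQ(Y-Y')}{Q(Y+Y')}
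\]
is $8\|Y-Y'\|$-Lipschitz in $Q$. It involves the images of only four
vectors, so it has the same law under $O(N)$ and $SO(N)$.
Its subgaussian norm is thus at most $K\|Y-Y'\|/\sqrt N$.
Lemma~\ref{lem:width} gives $w(\mathcal T)\le4\sqrt{\theta N}$.
Hence $\sup_{\mathcal T}|\Xi_Y|\le K\sqrt\theta$ with probability at
least $1-2e^{-\theta N}$.
Fix $\theta$ so that this bound is at most $1/2$.
For a unit vector $Y\in\mathcal T$ we have $\ip{SY}{Y}\ge0$, and so
\[
2\|\Pi QY\|^2=1+\mu\ip{SY}{Y}+\Xi_Y\ge\tfrac12.
\qedhere
\]
\end{proof}

\subsection{A coupling with the Haar measure}

The next lemma builds a Haar matrix that nearly maps one given list
of random vectors to another. It combines sequential generation
\cite{Lu} with a perturbation bound for Cholesky factors of the type
proved in \cite{DOV}.

\begin{lemma}[Haar coupling]\label{lem:coupling}
Let $a_1,\dots,a_n$ and $b_1,\dots,b_n$, $n<N$, be two almost surely
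linearly independent lists in $\R^N$, adapted to a filtration
$(\mathcal F_k)_{0\le k\le n}$, with Gram matrices $\Gamma_a$ and
$\Gamma_b$.
Suppose that, for each $k$, a prescribed one of $a_k,b_k$ is
$\mathcal F_{k-1}$-measurable. Suppose that the other is a
deterministic linear combination of its predecessors in its own list,
plus a fixed positive multiple of a normalized Gaussian vector
independent of $\mathcal F_{k-1}$.

Then an extension of the probability space carries a Haar matrix $Q$
with the following property. For $\beta>0$ and $0<\delta\le1/2$, on
the event where $\Gamma_a\succeq\beta I$ and
$\|\Gamma_a-\Gamma_b\|_F\le\delta\beta$,
\[
\|Qa_k-b_k\|\le2\delta\|a_k\|,\qquad k=1,\dots,n.
\]
\end{lemma}

\begin{proof}
Let $(\hat a_k)$ and $(\hat b_k)$ be the Gram--Schmidt
orthonormalizations. Let $\pi_k$ be the uniform measure on the coset
$\{Q\in O(N):Q\hat a_j=\hat b_j,\ j\le k\}$.
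Suppose that $a_k$ is $\mathcal F_{k-1}$-measurable.
Given $\mathcal F_{k-1}$, the vector $\hat b_k$ is then uniform on the
unit sphere of $\{b_1,\dots,b_{k-1}\}^\perp$.
This is also the law of $Q\hat a_k$ under $\pi_{k-1}$, and
conditioning $\pi_{k-1}$ on $Q\hat a_k=\hat b_k$ gives $\pi_k$.
Hence $\Ex[\pi_k\mid\mathcal F_{k-1}]=\pi_{k-1}$.
The other case is the same, with $Q^T$ in place of $Q$.
Drawing $Q$ from $\pi_n$, conditionally on $\mathcal F_n$, therefore
gives a Haar matrix.

Write $\Gamma_a=U_a^TU_a$ and $\Gamma_b=U_b^TU_b$ with upper triangular
Cholesky factors, and put $V=U_bU_a^{-1}$.
In the basis $(\hat b_j)$, the coordinates of $Qa_k$ and $b_k$ are the
$k$th columns of $U_a$ and $VU_a$. Thus
$\|Qa_k-b_k\|\le\|V-I\|\,\|a_k\|$.
On the stated event, $V^TV=I+\Delta$ with $\|\Delta\|_F\le\delta$.
Let $V_t$ be the upper triangular Cholesky factor of $I+t\Delta$,
$0\le t\le1$. The matrix $L=\dot V_tV_t^{-1}$ is upper triangular, so
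\[
\sqrt2\,\|L\|_F\le\|L+L^T\|_F
=\|V_t^{-T}\Delta V_t^{-1}\|_F\le2\delta.
\]
As $\|V_t\|^2\le3/2$, we get $\|\dot V_t\|_F\le\sqrt3\,\delta$.
Integration gives $\|V-I\|\le2\delta$.
\end{proof}

\subsection{The sign criterion}

The proof below approximates the iteration $X_t=Q^TMQ|X_{t-1}|$.
By \eqref{eq:M}, the norm of the iterates shrinks by about
$\sqrt{1-\mu^2}$ at each step. On the other hand, if
$Y\in\overline C\times\overline C$ and $\Pi QY=0$, then
$\ip{Y}{|X_t|}$ cannot decrease. The initial overlap must therefore
be small.

\begin{theorem}[Sign of the levels in a random frame]\label{thm:sign}
Let $A$ be balanced with tilt $\mu>0$. For every self-dual cone, with
probability at least $1-K\exp(-c\mu^{12}N)$,
\begin{equation}\label{eq:margin}
\|z+(A^Q)^Tv\|\ge c\mu^2\bigl(\|z\|^2+\|v\|^2\bigr)^{1/2}
\qquad\text{for all }z,v\in\overline C.
\end{equation}
In particular, $\llow_C(A^Q)>0$ on this event.
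\end{theorem}

\begin{proof}
Take $\theta$ from Proposition~\ref{prop:small} and set
\[
h=\frac{\theta}{50},\qquad
T=\bigl\lceil2\mu^{-2}\log(1/h)\bigr\rceil,\qquad
\eta=\frac h{\sqrt T},\qquad
X_0=\tfrac12(e,e).
\]
Then $h$ is absolute and $T\le K\mu^{-2}$.
We may assume $N>4T$, since otherwise the probability bound is void.

\emph{Step 1: a Gaussian process.}
Take $8T$ independent normalized Gaussian vectors: the components of
pairs $Z_t,Z'_t$, $1\le t\le T$, and vectors $g_j,g_j'$,
$1\le j\le2T$. For $t=1,\dots,T$ define pairs $F_t,P_t,H_t,X_t$, in
this order, as follows. Put
\[
F_t=|X_{t-1}|+\eta Z_t,\qquad H_t=MP_t+\eta Z_t'.
\]
The $2t$ components of $P_1,\dots,P_t$ are obtained by applying to
$g_1,\dots,g_{2t}$ the lower triangular Cholesky factor of the
expected Gram matrix of the components of $F_1,\dots,F_t$.
The components of $X_1,\dots,X_t$ are obtained in the same way from
$g'_1,\dots,g'_{2t}$ and $H_1,\dots,H_t$.
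Cholesky factors of nested matrices are nested, so these definitions
are consistent.

The coefficients are deterministic. Thus the $P_t$ depend only on
$(g_j)$, and the $X_t$ only on $(g'_j)$.
In particular, both are independent of the noise terms, and both
expected Gram matrices are at least $\eta^2I$.

Let $(a_k)$ and $(b_k)$ list the $4T$ components of
\[
F_1,X_1,\dots,F_T,X_T
\qquad\text{and}\qquad
P_1,H_1,\dots,P_T,H_T,
\]
respectively. Each member of a list contains a Gaussian summand
independent of its remaining part and of its predecessors in that
list. Both lists are therefore linearly independent almost surely.
Let $\mathcal F_0$ be generated by all $Z_t,Z_t'$, and reveal
$g_1,g_2,g_1',g_2',g_3,\dots$ one at a time.
Lemma~\ref{lem:coupling} applies and provides a Haar matrix $Q$.
It suffices to prove the theorem for this $Q$.

\emph{Step 2: expectations.}
If $p,p'$ are deterministic linear combinations of the $g_j$, then
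$\Ex\ip{p}{Lp'}=\tau(L)\,\Ex\ip p{p'}$ for every fixed matrix $L$.
By \eqref{eq:M}, any component of a $P$ and any component of an $H$
have zero expected inner product.
The same holds for an $F$ and an $X$ in the list $(a_k)$: changing the
sign of all $g'_j$ negates $X_1,\dots,X_T$ and fixes $F_1,\dots,F_T$.
Therefore
\[
\Ex\Gamma_a=\Ex\Gamma_b=:\Gamma\succeq\eta^2I.
\]
The last identity in \eqref{eq:M} gives
$\Ex\|MP_t\|^2=(1-\mu^2)\Ex\|P_t\|^2$.
Hence $\xi_t=\Ex\|X_t\|^2$ satisfies $\xi_0\le1$ and
$\xi_t=(1-\mu^2)(\xi_{t-1}+2\eta^2)+2\eta^2$. It follows that
\begin{equation}\label{eq:decay}
\xi_t\le\exp(-\mu^2t)+4h^2\quad(0\le t\le T),
\qquad \xi_T\le5h^2.
\end{equation}

\emph{Step 3: concentration.}
A linear combination $p$ of the underlying Gaussian vectors has
Lipschitz constant $(\Ex\|p\|^2)^{1/2}$.
By \eqref{eq:decay}, every $a_k$ and $b_k$ is thus a $K$-Lipschitz
function of these vectors, with second moment at most $K$.
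We use the Maurey--Pisier inequality \cite{Pisier}, which for
covariance $I/N$ reads
\[
\|f-\Ex f\|_{L^q}\le K\sqrt{q/N}\,\|\nabla f\|_{L^q},\qquad q\ge2.
\]
Let $2\le q\le N$. Applied to $f=\|a_k\|$, the inequality bounds this
norm by $K$ in $L^q$. Applied next to $f=\ip{a_j}{a_k}$, for which
$\|\nabla f\|\le K(\|a_j\|+\|a_k\|)$, it bounds every entry of
$\Gamma_a-\Gamma$ by $K\sqrt{q/N}$ in $L^q$.
By Minkowski's inequality, the $L^q$ norm of $\|\Gamma_a-\Gamma\|_F$
is at most $KT\sqrt{q/N}$, and likewise for $\Gamma_b$.
Apply Markov's inequality with $q=cN/T^6$; if this is less than $2$,
the probability bound is again void.
Together with the usual tail bound for a Gaussian norm, we obtain
\begin{equation}\label{eq:good}
\|\Gamma_a-\Gamma\|_F,\ \|\Gamma_b-\Gamma\|_F\le\frac{h^3}{4T^2},
\qquad
\Bigl\|\sum_tZ_t\Bigr\|,\ \Bigl\|\sum_tZ'_t\Bigr\|\le2\sqrt T
\end{equation}
with probability at least $1-K\exp(-c\mu^{12}N)$.

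Assume \eqref{eq:good}. By \eqref{eq:decay}, $\|X_t\|,\|F_t\|\le2$ and
$\|X_T\|\le3h$. Lemma~\ref{lem:coupling}, with $\beta=\eta^2/2$ and
$\delta=h/T$, gives
\[
\|QF_t-P_t\|\le\frac{4h}T,\qquad \|QX_t-H_t\|\le\frac{4h}T.
\]
The defects $W_t=QX_t-MQ|X_{t-1}|$ can be written as
\[
W_t=(QX_t-H_t)+M(P_t-QF_t)+\eta Z_t'+\eta MQZ_t.
\]
Consequently $\|\sum_tW_t\|\le4h+8h+2h+4h=18h$.

\emph{Step 4: monotonicity of the overlap.}
Suppose that a unit vector $Y\in\overline C\times\overline C$ satisfies
$\|\Pi QY\|\le h/T$. We have
$-MQY=QY+\mu QSY-2\Pi QY$, while $|X_t|+X_t$, $|X_{t-1}|$, and $SY$
belong to $\overline C\times\overline C$. Therefore
\[
\begin{aligned}
\ip{Y}{|X_t|}
&\ge-\ip{QY}{QX_t}
=\ip{-MQY}{Q|X_{t-1}|}-\ip{QY}{W_t}\\
&\ge\ip{Y}{|X_{t-1}|}-\frac{4h}T-\ip{QY}{W_t}.
\end{aligned}
\]
Summing over $t$ and using $|X_0|=X_0$, we get
\[
\ip Y{X_0}\le3h+4h+18h=\theta/2.
\]
Both components of $Y$ have nonnegative overlap with $e$, so
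$Y\in\mathcal D_\theta\times\mathcal D_\theta$.
On the event of Proposition~\ref{prop:small}, this contradicts
$\|\Pi QY\|\le h/T<1/2$.

With the stated probability, it follows that
$\|\Pi QY\|\ge c\mu^2\|Y\|$ for all
$Y=(z,v)\in\overline C\times\overline C$. Finally,
\[
\|\Pi QY\|=\|(I+A^TA)^{-1/2}(Qz+A^TQv)\|\le\|z+(A^Q)^Tv\|.
\]
This proves \eqref{eq:margin}, and \eqref{eq:dual} gives
$\llow_C(A^Q)>0$.
\end{proof}

If the tilt is negative, the theorem applies to $-A^T$, and
\eqref{eq:flip} gives $\lup_C(A^Q)<0$ with the same probability bound.

% ================================================================
\section{Concentration of the levels and reuse of profiles}
\label{sec:conc}
% ================================================================

\subsection{An enclosure stable under finite perturbations}

\begin{theorem}[Concentration at the conformal center]\label{thm:main}
Let $B$, $(m,s)$, and $\kappa$ be as in
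Proposition~\ref{prop:center}, and let $0<\varepsilon\le1$.
For every self-dual cone, with probability at least
$1-K\exp(-c(\kappa\varepsilon)^{12}N)$,
\[
m-\varepsilon s<\llow_C(B^Q+E)\le\lup_C(B^Q+E)<m+\varepsilon s
\]
holds simultaneously for all $E\in\R^{N\times N}$ with
$\|E\|\le cs(\kappa\varepsilon)^2$.
\end{theorem}

\begin{proof}
The matrices $A_-$ and $-A_+^T$ from Proposition~\ref{prop:center} are
balanced. By \eqref{eq:tilt}, their tilts $\mu_-$ and $\mu_+$ satisfy
\begin{equation}\label{eq:scales}
\mu_\pm\ge\kappa\varepsilon/3,
\qquad
\sigma_\pm\mu_\pm^2\ge s(\kappa\varepsilon)^2/9.
\end{equation}
With the stated probability, \eqref{eq:margin} holds for both
matrices. Let $c_0$ be the constant in \eqref{eq:margin}.
If $\llow_C(B^Q+E)\le\lambda_-$, then \eqref{eq:dual} provides
$v\in C$ with
\[
z=\sigma_-^{-1}\bigl(\lambda_-v-(B^Q+E)^Tv\bigr)\in\overline C.
\]
Since $z+(A_-^Q)^Tv=-E^Tv/\sigma_-$, we obtain
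$\|E\|\ge c_0\sigma_-\mu_-^2\ge c_0s(\kappa\varepsilon)^2/9$.
This proves the lower bound for $c<c_0/9$.
The same argument for $-A_+^T$, together with \eqref{eq:flip}, proves
the upper bound.
\end{proof}

The perturbation $E$ may depend on $Q$. The theorem also shows that
the two levels are typically close, although they can be separated in
particular frames \cite{IV26}.

\begin{remark}[Eigenvalues of large multiplicity]
Suppose that a real eigenvalue has geometric multiplicity at least
$(1/2+\gamma)N$, with $\gamma>0$ fixed. A self-dual cone has
statistical dimension $N/2$. By \cite[Theorem~I]{ALMT}, the orthogonal
complements of the right and left eigenspaces of $B^Q$ miss $C$ with
probability tending to one. Both eigenspaces then meet $C^\circ$, and
both levels equal the eigenvalue.
\end{remark}

\subsection{Retained profiles in the positive orthant}

For $\overline C=\R^N_+$ and $u,v>0$, the levels lie between the trial
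values $\ell_B(u)=\min_i(Bu)_i/u_i$ and $q_B(v)=\max_j(B^Tv)_j/v_j$.
Several signed test matrices in \cite{IV26} have very small reuse
radii for the profiles computed there.
In a random frame, robust profiles exist.

\begin{corollary}[Reusable trial profiles]\label{cor:profiles}
In the setting of Theorem~\ref{thm:main}, let $\overline C=\R^N_+$.
With the same probability bound, there are $u,v>0$ such that
\[
m-\varepsilon s\le\ell_{B^Q+E}(u)\le q_{B^Q+E}(v)\le m+\varepsilon s
\]
for every $E$ whose rows and columns have Euclidean norm at most
$cs(\kappa\varepsilon)^2/\sqrt N$.
\end{corollary}

\begin{proof}
Let $\mathcal S$ be the probability simplex in $\R^{2N}$.
The minimax theorem and \eqref{eq:margin} give
\[
\max_{\|u\|\le1}\ \min_{(z,w)\in\mathcal S}
\bigl\{\ip uz+\ip{A_-^Qu}{w}\bigr\}
=\min_{(z,w)\in\mathcal S}\|z+(A_-^Q)^Tw\|
\ge\frac{c_0\mu_-^2}{\sqrt{2N}}.
\]
A maximizer $u$ is positive. By \eqref{eq:scales}, every entry of
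$(B^Q-\lambda_-I)u$ is at least $cs(\kappa\varepsilon)^2/\sqrt N$.
Since $\|u\|\le1$, each entry of $Eu$ is bounded by the corresponding
row norm. Hence $(B^Q+E)u\ge\lambda_-u$.
The profile $v$ is obtained from $-A_+^T$ in the same way.
\end{proof}

At gap tolerance $2\varepsilon s$, the optimal radii of
\cite[Section~3.3]{IV26} for these profiles therefore satisfy
$r_*\ge cs(\kappa\varepsilon)^2/N$ for the all-ones mask and
$r_{*,F}\ge cs(\kappa\varepsilon)^2/\sqrt N$ for the Frobenius ball.

\subsection{The limit for symmetric matrices}

Call a probability measure $\nu$ on $\R$ \emph{exceptional} if it
consists of two distinct atoms of mass $1/2$.
For any other $\nu$ we define a location $m(\nu)$.
If $\nu$ has an atom of mass at least $1/2$, then $m(\nu)$ is that
atom. Otherwise $m(\nu)$ is the first coordinate of the minimum
point of
\[
\Phi_\nu(\lambda,\sigma)
=\int\log\frac{(x-\lambda)^2+\sigma^2}{\sigma(1+x^2)}\,d\nu(x).
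\]
Proposition~\ref{prop:center} and its proof apply to $\Phi_\nu$.
Indeed, \eqref{eq:geodesic} for the $1\times1$ matrix $x$ can be
integrated against $\nu$, and each value $\zeta=\pm1$ is taken at no
more than one $x$, hence with mass less than $1/2$. Put
\[
\omega_{\lambda,\sigma}(x)
=\frac{\sigma+i(x-\lambda)}{\sigma-i(x-\lambda)}.
\]
If $\nu$ is the empirical spectral measure of a symmetric matrix $B$,
then $(B-\lambda I)/\sigma$ is balanced with tilt $\mu$ exactly when
$\int\omega_{\lambda,\sigma}\,d\nu=i\mu$.

\begin{lemma}[Tilt of a measure]\label{lem:measure}
If $\nu$ is not exceptional and $\lambda<m(\nu)$, then
$\int\omega_{\lambda,\sigma}\,d\nu=i\mu$ for some $\sigma>0$ and
$\mu>0$.
\end{lemma}

\begin{proof}
The real part of the integral increases strictly with $\sigma$, from
$2\nu\{\lambda\}-1<0$ to $1$. Let $\sigma$ be its unique zero.
If all atoms have mass less than $1/2$, then $\mu>0$ by
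\eqref{eq:tilt} for $\Phi_\nu$.
Otherwise, let $p\ge1/2$ be the mass at $m=m(\nu)$, and write
$i\mu=p\,\omega_{\lambda,\sigma}(m)+\zeta$.
We have $|\zeta|\le1-p$. If $p=1/2$, this inequality is strict,
because $\omega_{\lambda,\sigma}$ is injective and $\nu$ is not
exceptional. In both cases $|\zeta|<p$. The real parts cancel, so
$|\im\zeta|<p\im\omega_{\lambda,\sigma}(m)$, and $\mu>0$.
\end{proof}

\begin{theorem}[Cauchy location as the limiting level]\label{thm:limit}
Let $B_N$ be symmetric $N\times N$ matrices whose empirical spectral
measures $\nu_N$ converge weakly to a nonexceptional probability
measure $\nu$. For arbitrary self-dual cones
$\overline C_N\subset\R^N$ and Haar matrices $Q_N$, both levels of
$B_N^{Q_N}$ on $C_N$ converge almost surely to $m(\nu)$.
\end{theorem}

\begin{proof}
Fix $\lambda<m(\nu)$ and take $\sigma,\mu$ from
Lemma~\ref{lem:measure}.
The function $\omega_{\lambda,\sigma}(x)$ is bounded and continuous in
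$x$, and $1$-Lipschitz in $\log\sigma$.
Weak convergence and the strict monotonicity used in the lemma give,
for large $N$, numbers $\sigma_N\to\sigma$ such that
$(B_N-\lambda I)/\sigma_N$ is balanced, with tilt tending to $\mu$.
By Theorem~\ref{thm:sign} and the Borel--Cantelli lemma, almost surely
the lower level exceeds $\lambda$ for all large $N$.
Let $\lambda$ increase to $m(\nu)$ along a sequence, and apply the same
argument to $-B_N$.
\end{proof}

No moment condition is needed. In particular, changing $o(N)$
eigenvalues by arbitrary amounts leaves the limit unchanged.

The exceptional measures must be excluded. Let a symmetric $B$ have
two eigenvalues, each of multiplicity $N/2$.
By Wendel's formula \cite{Wendel}, a uniformly random subspace of
dimension $N/2$ contains a strictly positive vector with probability
$1/2$. A positive eigenvector of a symmetric matrix forces both
orthant levels to equal its eigenvalue. Hence the common level of
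$B^Q$ equals each of the two eigenvalues with probability $1/2$.

% ================================================================
\section{Exact examples}\label{sec:examples}
% ================================================================

\subsection{Lorentz cones}

For one family of cones, the Cauchy location appears without any
randomness. The proof is independent of Section~\ref{sec:sign}.

\begin{proposition}[Exact levels on a Lorentz cone]\label{prop:lorentz}
Let $B$ be symmetric, let $f$ be a unit vector, and let
$\overline C=\{x:\ip xf\ge\|x-\ip xf f\|\}$.
If the spectral measure $\nu_f$ of $B$ at $f$ is not exceptional, then
\[
\llow_C(B)=\lup_C(B)=m(\nu_f).
\]
\end{proposition}

\begin{proof}
Fix $\lambda<m(\nu_f)$, take $\sigma,\mu$ from
Lemma~\ref{lem:measure}, and put $A=(B-\lambda I)/\sigma$.
The unitary matrix $\Omega=(I+iA)(I-iA)^{-1}$ satisfies
$\Omega f=i\mu f+k$, where $k\perp f$ and
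$\|k\|=\rho:=\sqrt{1-\mu^2}<1$.
By the intermediate value theorem, there is $\varphi\in[0,\pi/2]$ with
$\|\re(e^{-i\varphi}k)\|=\rho\cos\varphi$. Then also
$\|\im(e^{-i\varphi}k)\|=\rho\sin\varphi$.
The real vector $u=2\re\bigl(e^{i\varphi}(I+iA)^{-1}f\bigr)$ satisfies
$u+iAu=e^{i\varphi}f+e^{-i\varphi}\Omega f$, that is,
\[
u=(\cos\varphi+\mu\sin\varphi)f+\re(e^{-i\varphi}k),
\qquad
Au=(\sin\varphi+\mu\cos\varphi)f+\im(e^{-i\varphi}k).
\]
Both vectors lie in $C^\circ$. Thus no $v\in C$ has
$-A^Tv\in\overline C$, and $\llow_C(B)>\lambda$ by \eqref{eq:dual}.
The same argument for $-B$ gives $\lup_C(B)\le m(\nu_f)$.
\end{proof}

\subsection{Explicit limits}

The following limits hold for all self-dual cones.
For $B=B_0\otimes I_k$ we have $\Phi_B=\Phi_{B_0}$, so
Theorem~\ref{thm:main} applies with $m,s,\kappa$ independent of $k$.

\paragraph{Three eigenvalues.}
For $B_0=\diag(0,1,3)$, substitution in \eqref{eq:cauchy} shows that
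$(m,s)=(6/7,\,3\sqrt3/7)$.
The levels converge to $6/7$, which is not an eigenvalue and differs
from the mean $4/3$ and the median $1$.

This example also limits the possible rate.
On a Lorentz cone, Proposition~\ref{prop:lorentz} expresses the level
through the three weights of $\nu_{Qf}$. These have a Dirichlet
distribution and fluctuate on the scale $N^{-1/2}$.
The center is a smooth function of the weights, by the implicit
function theorem. This function has a smooth inverse, since the
weights are the barycentric coordinates of $0$ in the triangle
$\omega_{m,s}(\{0,1,3\})$.
The level therefore fluctuates on the scale $N^{-1/2}$, and the
exponent $12$ in Theorem~\ref{thm:main} cannot be replaced by a number
less than $2$.

\paragraph{A nilpotent matrix.}
Let
\[
B_0=\begin{pmatrix}0&1&1\\0&0&1\\0&0&0\end{pmatrix}.
\]
The determinant in \eqref{eq:potential} equals
$(\lambda^2+\sigma^2)^3+\sigma^2(3\lambda^2+3\sigma^2+2\lambda+1)$.
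With $p=(\lambda^2+\sigma^2)/\sigma$ and $q=\lambda/\sigma$,
\[
\exp(3\Phi_{B_0})=p^3+3p+2q+\frac{1+q^2}{p}.
\]
The minimum is at $q=-p$, $p^2=1/3$, which gives
$(m,s)=(-1/4,\sqrt3/4)$.
The matrix $B_0\otimes I_k$ is nonnegative and has spectrum $\{0\}$,
yet its levels in a random frame converge to $-1/4$.
For nonnormal matrices, the typical level can thus leave the convex
hull of the spectrum.

\paragraph{Sample covariance matrices.}
Let $\Sigma=XX^T/n$, where $X$ is an $N\times n$ standard Gaussian
matrix and $N/n\to y\in(0,\infty)$.
The law of $\Sigma$ is invariant under orthogonal conjugation, and its
spectrum converges to the Marchenko--Pastur law $\nu$ \cite{MP67}.
The only atom of $\nu$ is at zero, with mass $\max\{1-1/y,0\}$, and
the transform $\mathcal G(z)=\int(z-x)^{-1}d\nu(x)$ satisfies
\[
z=\frac1{\mathcal G(z)}+\frac1{1-y\,\mathcal G(z)},\qquad \im z>0.
\]
If $y\ge2$, then $m(\nu)=0$. If $y<2$, the equation
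$\int\omega_{m,s}\,d\nu=0$ is equivalent to
$\mathcal G(m+is)=1/(2is)$. Substitution gives
$(m-is)\bigl(1+iy/(2s)\bigr)=1$, whose real part is $m+y/2=1$.
Applying Theorem~\ref{thm:limit} conditionally on the spectrum, we
obtain
\[
\llow_C(\Sigma),\ \lup_C(\Sigma)\longrightarrow\max\{1-y/2,\,0\}
\qquad\text{in probability}.
\]
The limit reaches zero at $y=2$. This agrees with Wendel's threshold
for the kernel of $\Sigma$ to contain a positive vector.

% ================================================================
\section{Conclusion}
% ================================================================

In a random frame, the cone levels of a signed matrix measure its
conformal center. The shape of the cone drops out because the
reflection $x\mapsto2x_+-x$ is even for every self-dual cone.
The matrix enters through the traces of the blocks of the reflection
in its graph, and the center is the shift and scale at which these
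traces vanish.

The limit is exact, but the rate is not shown to be optimal.
For fixed $s$ and $\kappa$ we prove an error of order $N^{-1/12}$,
while the Lorentz example gives a lower bound of order $N^{-1/2}$.
The argument uses Haar invariance, so it does not cover non-Gaussian
independent entries or the graph operators tested in \cite{IV26}.
The sharp rate and the extension to such models remain open.

\end{document}
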